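# Phase Entropy and the Cost of Adversarial Noise in Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants and for every contractive transition matrix $A$, the minimax loss of predicting a latent-state linear dynamical system for $T$ steps under adversarial noise of energy $L\in[\ln^2T,T]$. It is the geometric mean of $\min\{T,\,L\|(\zeta I-A)^{-1}\|\}$ over the unit circle. One gradient method attains it without knowing $A$ or $L$. For normal systems of any dimension with eigenvalue phases in a set $S$, the optimal competitive ratio is therefore $\Theta(e^{H(S)})$, where $H(S)$ is the Shannon entropy of the gaps between the phases.

## 1 Introduction

A linear dynamical system (LDS) turns inputs $x_t$ into outputs $y_t$ through a hidden state $h_t$:
$$h_t=Ah_{t-1}+Bx_t+\eta_t,\qquad y_t=Ch_t+Dx_t+\xi_t.\tag{1}$$
A learner predicts each output from the earlier outputs and the inputs so far. An adversary chooses the noise $(\eta_t,\xi_t)$, with total energy at most $L$. When $A$ has eigenvalues near the unit circle, small perturbations can accumulate unseen and then cause a large error.

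Hazan, Lee, Singh, Zhang and Zhang [1] showed that an unknown system can be predicted with total squared loss $\tilde O(\sqrt T)+K\cdot L$. Their *competitive ratio* $K$ is governed by the phases $\lambda/|\lambda|$ of the eigenvalues of $A$. If a monic polynomial of degree $\tau$, with coefficients bounded by $R_\infty$, vanishes at these phases, then $K=O(R_\infty^2\tau^3R_\Theta^2R_\Psi^2)$. Here $R_\Theta$ bounds $B,C,D$, and $R_\Psi$ is a condition number that is at least the hidden dimension.

This raises a question about the phases themselves: *which arrangements of phases make noise expensive, and how expensive?* The polynomial suggests that roots of unity are a favorable case, and it gives nothing for infinite phase sets. We show that roots of unity are the worst arrangement of their size, and that some uncountable phase sets have a constant ratio. Both facts follow from a formula that holds for each transition matrix separately.

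### 1.1 Our contributions

Normalize the inputs, outputs and system matrices to have norm at most one. Let $\mathcal V(A,T,L)$ be the minimax loss for the worst single-input, single-output system with transition matrix $A$, when the learner is told the system. For $\ln^2T\le L\le T$ we prove
$$\mathcal V(A,T,L)\asymp\exp\left(\frac1{2\pi}\int_0^{2\pi}\ln\min\left\{T,\ L\,\|(e^{i\theta}I-A)^{-1}\|\right\}d\theta\right).$$
The constants are absolute, and $A$ need not be diagonalizable. We also show the following.

- **Not knowing the system costs a constant factor.** The upper bound is attained by gradient descent on an autoregressive model, with step size inversely proportional to the lag.
- **The ratio is the exponential of an entropy.** Suppose the phases cut the circle into arcs of relative lengths $g_i$, and put $H=\sum_i g_i\ln(1/g_i)$. The optimal ratio over normal systems with these phases is $\Theta(e^H)$. In the setting of [1], we replace $R_\infty^2\tau^3$ by $e^H\le\tau$, replace $\sqrt T$ by $\ln^2T$, and remove the hidden dimension.
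- **Sectors are polynomially hard under noise.** If the phases may fill a fraction $\phi$ of the circle in one arc, the minimax loss is $\Theta(T^\phi L^{1-\phi})$. Without noise it is known to be polylogarithmic for every fixed $\phi<1$ [5].
- **Scalar coefficients square the ratio.** The comparators in [1] have scalar autoregressive coefficients. With many outputs, every such comparator can be forced to have ratio $\Omega(e^{2H})$.

### 1.2 Techniques

Noise at frequency $\zeta$ can have its energy amplified by $\|(\zeta I-A)^{-1}\|^2$, yet our formula contains only the first power of this norm. The reason is that a single output direction has a limited total sensitivity, which it must share among the frequencies. For the upper bound, we express this through positive harmonic functions. For the lower bound, Ball's complex plank theorem supplies one output direction that takes its full share at every frequency.

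We build a predictor separately on small arcs of the circle, using windows modulated to each arc, as the filters of [1] are modulated to each phase. Spectral factorization merges the pieces into one autoregressive filter. We measure this filter by its Dirichlet norm instead of its degree. The Dirichlet norm turns out to be controlled by the same integral as the noise gain, and this makes learning cheap.

### 1.3 Related work

Spectral filtering was introduced for symmetric systems in [2]. Our model and question come from [1]. Simchowitz, Boczar and Recht [3] use a related count of phases, the phase rank, for system identification.

Marsden and Hazan [4, 5] obtain dimension-free guarantees for spectra in a sector. Their $O(\log^2T)$ bound in [5] is for noiseless systems, where it is better than ours for sectors. Ran-Milo, Assos and Hazan [6] treat noiseless systems with few difficult modes. Dogariu, Brahmbhatt and Hazan [7] allow adversarial noise, with dimension-free bounds in terms of the conditioning of an observer. Other work bounds the regret against the Kalman filter or a class of linear predictors [8, 9, 10]. These papers do not determine how the unavoidable loss depends on $A$ or on its phases.

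Several classical ideas enter the proof. Geometric means arise in prediction through the Szegő–Kolmogorov formula. The worst-case analysis of least-mean-squares (LMS) is due to [11, 12], and lag-dependent step sizes are used in echo cancellation [13]. Closed null sets with finite gap entropy are the *Beurling–Carleson sets* [14]. They are known to control logarithmic integrals of derivatives of singular inner functions (see [15]), which are essentially the Szegő integrals of systems with unitary $A$.

## 2 Preliminaries

### 2.1 Setting

In (1), $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, the state has dimension $d$, and $h_0=0$. A nonzero initial state can be charged to $\eta_1$. We fix a horizon $T\ge3$ and assume:

1. The operator norms of $A,B,C,D$ are at most $1$.
2. $\|x_t\|\le1$ and $\|y_t\|\le1$ for $1\le t\le T$.
3. $\sum_{t=1}^T(\|\eta_t\|^2+\|\xi_t\|^2)\le L$.

Such a trajectory is *$L$-admissible*. Other scalings are covered by Corollary 6. Our upper bounds allow complex matrices and noise, provided the inputs and outputs are real.

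The learner predicts $\hat y_t$ from $x_{1:t}$ and $y_{1:t-1}$, and incurs $\mathrm{Loss}=\sum_{t=1}^T\|y_t-\hat y_t\|^2$. For real systems with $m=n=1$, define
$$\mathcal V(A,T,L)=\sup_{B,C,D}\ \inf_{\text{learners}}\ \sup_{L\text{-admissible trajectories}}\mathbb E\,\mathrm{Loss}.$$
The learner here may be randomized and may depend on the system and on $L$.

### 2.2 The resolvent mean and the gap entropy

Let $\mu$ be the uniform probability measure on the unit circle $\mathbb T$. Define
$$K_\varepsilon(A)=\exp\int_{\mathbb T}\ln\min\left\{\|(\zeta I-A)^{-1}\|,\ 1/\varepsilon\right\}d\mu(\zeta),$$
and let $K_0(A)$ be the same quantity without truncation.

Let $S\subseteq\mathbb T$ be nonempty and closed, with complementary arcs of measures $g_i$. Its *gap entropy* is $H(S)=\sum_ig_i\ln(1/g_i)$ if $\mu(S)=0$, and $H(S)=\infty$ otherwise. For finite $S$ we have $e^{H(S)}\le|S|$, with equality exactly for equally spaced points.

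### 2.3 Notation for filters

A filter $F(z)=\sum_{j\ge0}F_jz^j$ acts on sequences by $(Fu)_t=\sum_jF_ju_{t-j}$. Signals vanish at times $t\le0$. We write $\|u\|_2$ for the $\ell_2$ norm and $\|u\|_{[T]}$ for its restriction to times $1,\dots,T$. For filters, put
$$\|F\|_\infty=\sup_{\zeta\in\mathbb T}\|F(\zeta)\|,\qquad\|F\|_{\mathcal D}^2=\sum_{j\ge0}(j+1)\|F_j\|_F^2.$$
The second is the Dirichlet norm. Parseval's identity and causality give $\|Fu\|_{[T]}\le\|F\|_\infty\|u\|_{[T]}$. The symbols $\lesssim$ and $\asymp$ hide only absolute constants, and $\ell=\ln T$.

## 3 Algorithm

The algorithm regresses on the entire history. Its only parameter is the horizon.

> **Algorithm 1: LMS with harmonic step sizes**
>
> Set $\alpha=1/(2+2\ln T)$. Initialize $U_j=0\in\mathbb R^{m\times m}$ and $V_j=0\in\mathbb R^{m\times n}$. For $t=1,\dots,T$:
>
> 1. Predict $\hat y_t=\sum_{j=1}^{t-1}U_jy_{t-j}+\sum_{j=0}^{t-1}V_jx_{t-j}$.
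> 2. Observe $y_t$ and set $e_t=y_t-\hat y_t$.
> 3. For each lag $j$ used in step 1, update
> $$U_j\leftarrow U_j+\frac{\alpha}{j+1}e_ty_{t-j}^\top,\qquad V_j\leftarrow V_j+\frac{\alpha}{j+1}e_tx_{t-j}^\top.$$

Round $t$ takes $O(tm(m+n))$ arithmetic operations. No phases are estimated or discretized.

## 4 Analysis

**Theorem 1 (Main).**

(a) *For every $L\ge0$, every $L$-admissible trajectory and every $\varepsilon\in[1/T,1]$, Algorithm 1 satisfies*
$$\mathrm{Loss}\lesssim K_\varepsilon(A)\left(L+n\varepsilon T+mn\ln^2T\right).$$

(b) *For every real $A$ with $\|A\|\le1$ and every $L\in[\ln^2T,T]$,*
$$\mathcal V(A,T,L)\asymp L\,K_{L/T}(A).$$
*For $m=n=1$, Algorithm 1 has loss $O(\mathcal V(A,T,L))$ in this range, and loss $O(\mathcal V(A,T,L)\ln^2T)$ for $1\le L\le\ln^2T$.*

The quantity $LK_{L/T}(A)$ equals the expression in Section 1.1. In (a), the coefficient of $L$ has no factor of $m$, $n$ or $d$.

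The proof combines an approximation theorem, a bound for the online algorithm, and a lower bound. We outline them below and prove them in Appendices A, B and C. Appendix D assembles the results.

### 4.1 Approximation theorem for contractive LDSs

A pair of filters $(P,Q)$ with $P(0)=I$ defines a predictor whose error sequence is $Py-Qx$.

**Theorem 2 (Approximation).** *For every system satisfying assumption 1 and every $\varepsilon\in[1/T,1]$, there are filters $P,Q$ with real coefficients and $P(0)=I$ such that*
$$\|P\|_{\mathcal D}^2+\|Q\|_{\mathcal D}^2\lesssim K_\varepsilon(A)\,mn\ln T$$
*and, on every $L$-admissible trajectory,*
$$\|Py-Qx\|_{[T]}^2\lesssim K_\varepsilon(A)\left(L+n\varepsilon T+n\ln^2T\right).$$

For intuition, take $m=n=1$ and let $1/\delta(\zeta)$ be the truncated resolvent norm. Near $\zeta$, the system varies on the frequency scale $\delta(\zeta)$, so a predictor needs memory about $1/\delta(\zeta)$ there. This suggests $\|P\|_{\mathcal D}^2\approx\int|P|^2/\delta$.

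The noise gain at $\zeta$ is also about $1/\delta(\zeta)$, up to a factor with bounded geometric mean. Thus the choice $|P|^2\approx K\delta$ makes both the noise gain and the squared Dirichlet norm about $K$. By Jensen's formula, the smallest $K$ compatible with $P(0)=1$ is $\exp\int\ln(1/\delta)$.

### 4.2 Loss bound against filters of small Dirichlet norm

Harmonic step sizes amount to gradient descent in the Dirichlet norm. The standard LMS argument [11] gives the following.

**Lemma 3.** *For all filters $P,Q$ with real coefficients and $P(0)=I$, Algorithm 1 satisfies*
$$\mathrm{Loss}\le4\|Py-Qx\|_{[T]}^2+4(1+\ln T)\left(\|P\|_{\mathcal D}^2+\|Q\|_{\mathcal D}^2\right).$$

### 4.3 A lower bound for every transition matrix

**Theorem 4 (Lower bound).** *Let $A$ be real with $\|A\|\le1$, let $0<L\le T$, and put $\varepsilon=\max\{L,\ln^2T\}/T$. There are a real row vector $C$ with $\|C\|\le1$ and a distribution on $L$-admissible trajectories of $(A,0,C,0)$ under which every learner has*
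$$\mathbb E\,\mathrm{Loss}\gtrsim L\,K_\varepsilon(A).$$

After choosing $C$ by the plank theorem, we use a volume argument. The outputs reachable within the budget contain a large ellipsoid. Restricting to $|y_t|\le1$ costs only a constant factor per coordinate. Subtracting causal predictions preserves volume, so the errors cannot all be small.

## 5 Consequences and examples

Let $S\subseteq\mathbb T$ be nonempty, closed and invariant under conjugation. Let $\mathcal A(S)$ consist of the real normal matrices, of all dimensions, with eigenvalues in $[0,1]\cdot S$.

**Corollary 5 (Phase sets).** *For $\ln^2T\le L\le T$,*
$$\sup_{A\in\mathcal A(S)}\mathcal V(A,T,L)\asymp T^{\mu(S)}\prod_i\min\{T,\ L/g_i\}^{g_i}.$$
*The infimum of the ratios $K$ for which loss $KL+o(T)$ can be guaranteed over $\mathcal A(S)$ is $\Theta(e^{H(S)})$. In particular, it is finite if and only if $S$ is a Beurling–Carleson set.*

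| Phase set | Minimax loss |
|---|---|
| $\{1,-1\}$ | $\Theta(L)$ |
| The $k$-th roots of unity | $\Theta(\min\{kL,T\})$ |
| $k+1$ equally spaced points spanning an arc of measure $\phi$ | $\Theta(\min\{kL,T\}^\phi L^{1-\phi})$ |
| An arc of measure $\phi$ | $\Theta(T^\phi L^{1-\phi})$ |
| The middle-thirds Cantor set wrapped around $\mathbb T$, with $H=3\ln3$ | $\Theta(L)$ |

For non-normal matrices, the eigenvalues alone do not determine the loss. The nilpotent shift of length $d$ has resolvent norm $\Theta(d)$ everywhere on $\mathbb T$, so its minimax loss is $\Theta(\min\{dL,T\})$.

Next we return to the scaling of [1].

**Corollary 6.** *Replace assumptions 1 and 2 by the following. The matrix $A=\Psi\Lambda\Psi^{-1}$ is diagonalizable with eigenvalues in $[0,1]\cdot S$, the norms of $B,C,D$ are at most $R_\Theta$ for some $R_\Theta\ge1$, and $\|x_t\|\le R_x$, $\|y_t\|\le R_y$. Put $\kappa=\|\Psi\|\|\Psi^{-1}\|$ and $Y=\max\{R_y,\kappa R_\Theta^2R_x\}$. Running Algorithm 1 on $(x_t/R_x,\,y_t/Y)$ and rescaling its predictions gives*
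$$\mathrm{Loss}\lesssim e^{H(S)}\left(\kappa^2R_\Theta^2L+mnY^2\ln^2T\right).$$

In the notation of [1], $\kappa\le R_\Psi$ and $R_\infty\ge1$, so the ratio improves by a factor $\Omega(\tau^2)$.

When the inputs vanish, a pseudo-LDS from [1] is an autoregression with scalar coefficients. No choice of these coefficients achieves the ratio $O(K_0(A))$ of Theorem 1(a) in general.

**Proposition 7.** *Let $A$ be a real contraction, $C=I$ and $x=0$. Fix real scalars $\beta_1,\dots,\beta_\tau$. If the predictor $\hat y_t=\sum_j\beta_jy_{t-j}$ has loss at most $KL+o(T)$ on all $L$-admissible trajectories, then $K\ge K_0(A)^2$. For orthogonal $A$ with spectrum $S$, this is $\Theta(e^{2H(S)})$.*

## 6 Conclusion

For contractive systems, one integral of the resolvent gives the cost of adversarial noise up to constants, and a single first-order method attains it. For normal systems with prescribed phases, that integral is the entropy of the gaps.

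Our characterization is tight up to constants for $L\ge\ln^2T$, and up to a factor $\ln^2T$ for $L\ge1$. It leaves open the range $L<1$, in which the loss for a sector falls from roughly $T^\phi$ to the polylogarithmic bound of [5]. Matrices with nontrivial Jordan blocks on the unit circle are not similar to contractions, and they also remain open.

## A Proof of the approximation theorem

### A.1 Damping and a cover of the circle

Fix $\varepsilon\in[1/T,1]$ and put $r=1-\varepsilon$. Define
$$R(z)=(I-zA)^{-1},\quad G(z)=CR(z)B+D,\quad\tilde R(z)=R(rz),\quad\tilde G(z)=G(rz).$$
Then $y=Gx+CR\eta+\xi$. The damped filters $\tilde R,\tilde G$ are analytic on a neighborhood of the closed disc.

For $\zeta\in\mathbb T$, let
$$s(\zeta)=\sigma_{\min}(I-\zeta A),\qquad\delta(\zeta)=\sigma_{\min}(I-r\zeta A)=1/\|\tilde R(\zeta)\|.$$
The function $\delta$ is $1$-Lipschitz, and $\varepsilon\le\delta\le2$. Since $|\delta-s|\le\varepsilon$, we have $\delta\asymp\max\{s,\varepsilon\}$. Also $\|(\zeta I-A)^{-1}\|=1/s(\bar\zeta)$. Hence
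$$\exp\int\ln(1/\delta)\,d\mu\asymp K_\varepsilon(A).\tag{2}$$

For $a\in\mathbb T$, write $\delta_a=\delta(a)$ and $\Omega_a=\{z\in\mathbb C:|z-ra|\le\delta_a/2\}$. For $z\in\Omega_a$, the matrix $E=(I-(z-ra)A\tilde R(a))^{-1}$ satisfies
$$R(z)=E\tilde R(a)=\tilde R(a)E,\qquad\|E\|,\|E^{-1}\|\le2.\tag{3}$$

Choose a maximal set $\mathcal N\subset\mathbb T$ for which the arcs $\{\zeta:|\zeta-a|<\delta_a/20\}$, $a\in\mathcal N$, are disjoint. Define the arcs
$$I_a=\{\zeta\in\mathbb T:|\zeta-a|\le\delta_a/8\},\qquad J_a=\{\zeta\in\mathbb T:|\zeta-a|\le\delta_a/4\}.$$
They have three properties.

- By disjointness, $\sum_a\delta_a\lesssim1$ and $|\mathcal N|\lesssim T$.
- The $I_a$ cover $\mathbb T$. Indeed, maximality gives each $\zeta$ an $a$ with $20|\zeta-a|\le\delta(\zeta)+\delta_a\le2\delta_a+|\zeta-a|$.
- Each $\zeta$ lies in $O(1)$ of the $J_a$. Indeed, $\zeta\in J_a$ implies $\delta_a\asymp\delta(\zeta)$, and the small arcs are disjoint.

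**Lemma 8 (Windows).** *For each $a\in\mathcal N$ there is a polynomial $\psi_a$ such that:*

- *$|\psi_a|\le2$ and $|\psi_a'|\lesssim\ell/\delta_a$ on $\mathbb T$;*
- *$|\psi_a|\ge1/2$ on $I_a$;*
- *$|\psi_a|+|\psi_a'|\le T^{-10}$ on $\mathbb T\setminus J_a$.*

*Proof.* Take the indicator of the arc midway between $I_a$ and $J_a$. Convolve it with a periodized Gaussian of standard deviation $\varsigma=\delta_a/(c_1\sqrt\ell)$, where $c_1$ is a large constant. The result takes values in $[0,1]$ and has derivative $O(1/\varsigma)$.

The angular margins are at least $\delta_a/16$. So the result is within $O(T^{-c_1^2/512})$ of $1$ on $I_a$ and of $0$ off $J_a$, and its derivative off $J_a$ is $O(T^{-c_1^2/512}/\varsigma)$.

Its $k$-th Fourier coefficient is at most $e^{-k^2\varsigma^2/2}$ in modulus. Truncating at degree $N=\lceil c_1^2\ell/\delta_a\rceil$ therefore changes the function and its derivative by $O(T^{-c_1^2/2}/\varsigma^2)$. Multiply the truncation by $\zeta^N$ to obtain $\psi_a$. Since $\delta_a\ge1/T$, all the bounds hold for a large enough absolute constant $c_1$. ∎

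### A.2 A weight with small geometric mean

On $\mathbb T$, define a scalar $b$ and a positive definite $m\times m$ matrix $W$ by
$$b=1+\frac{\delta}{n}\|\tilde RB\|_F^2,\qquad W=b\,C\tilde R\tilde R^*C^*+\frac1\delta\left(I+\frac1n\tilde G\tilde G^*\right).$$
Put $M_a=W(a)^{-1/2}$.

**Lemma 9 (Local bounds).** *For $z,z'\in\Omega_a$,*
$$\|M_a\|\le\sqrt{\delta_a},\qquad\|M_aCR(z)\|\le2,\qquad\|M_aG(z)\|\le3\sqrt{n\delta_a},$$
$$\|M_a(G(z)-G(z'))\|\le4|z-z'|\sqrt{n/\delta_a}.$$
*Moreover, $c^*W(a)c\lesssim c^*W(\zeta)c$ for all $\zeta\in I_a$ and $c\in\mathbb C^m$.*

*Proof.* If $W(a)\succeq XX^*$, then $\|M_aX\|\le1$. Applying this to each term of $W(a)$ and using (3) gives
$$\|M_a\|\le\sqrt{\delta_a},\qquad\|M_aG(ra)\|\le\sqrt{n\delta_a},\qquad\|M_aCR(z)\|\le2/\sqrt{b(a)}.$$
By (3), we also have $\|R(z')B\|\le2\sqrt{nb(a)/\delta_a}$. The resolvent identity
$$G(z)-G(z')=(z-z')\,CR(z)AR(z')B$$
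now gives the Lipschitz bound, and with it the bound on $M_aG(z)$.

For the last claim, (3) shows that $\delta$, $b$ and $\|c^*C\tilde R\|$ have comparable values at $a$ and $\zeta$. The resolvent identity gives
$$\frac{\|c^*(\tilde G(a)-\tilde G(\zeta))\|^2}{n\delta(\zeta)}\lesssim b(\zeta)\|c^*C\tilde R(\zeta)\|^2\le c^*W(\zeta)c,$$
which handles the remaining term. ∎

**Lemma 10 (Geometric mean).** *For every unit vector $c\in\mathbb C^m$,*
$$\exp\int\ln(c^*Wc)\,d\mu\lesssim K_\varepsilon(A).$$

*Proof.* Let $X=[\,C^*c,\ B/\sqrt n\,]$, so that $\|X\|_F^2\le2$, and let $\Phi=X^*\tilde RX$. Since $c^*C\tilde RB/\sqrt n$ is a block of $\Phi$,
$$\delta\,c^*Wc\lesssim\left(1+\delta\|\tilde RX\|_F^2\right)\left(1+\delta\|X^*\tilde R\|_F^2\right)\left(1+\|\Phi\|_F^2\right).$$
By (2), it suffices to show that the logarithm of each factor has integral $O(1)$. For $|z|<1$, direct expansion gives
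$$R+R^*-I=R^*(I-|z|^2A^*A)R=R(I-|z|^2AA^*)R^*\succeq0.\tag{4}$$

*The first two factors.* The function $\chi=\operatorname{tr}X^*(R+R^*-I)X$ is nonnegative and harmonic in the disc, with $\chi(0)\le2$. Given $\zeta$, let $z=(1-\delta(\zeta)/4)r\zeta$. Then $z\in\Omega_\zeta$ and $1-|z|^2\ge\delta(\zeta)/4$. By (3) and (4), both $\delta\|\tilde RX\|_F^2$ and $\delta\|X^*\tilde R\|_F^2$, evaluated at $\zeta$, are at most $16\chi(z)$.

The Hardy–Littlewood weak-type inequality says that the radial maximal function $\chi^{\max}$ of a nonnegative harmonic function satisfies $\mu(\chi^{\max}>\lambda)\lesssim\chi(0)/\lambda$. Hence $\int\ln(1+16\chi^{\max})\,d\mu\lesssim1$.

*The third factor.* We use a determinant argument from perturbation theory (cf. [16]). By (4), $\Phi+\Phi^*\succeq0$ on the closed disc. Therefore
$$|\det(I+\Phi)|^2\ge\det(I+\Phi^*\Phi)\ge1+\|\Phi\|_F^2.$$
In particular, $\det(I+\Phi)$ has no zeros there, so the logarithm of its modulus is harmonic. Thus
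$$\int\ln(1+\|\Phi\|_F^2)\,d\mu\le2\ln\det(I+X^*X)\le4.\qquad∎$$

### A.3 Construction of the predictor

Let $F$ be the vertical stack of the matrix polynomials $\psi_aM_a$, $a\in\mathcal N$. On $\mathbb T$, put
$$f=F^*F=\sum_a|\psi_a|^2W(a)^{-1}.$$
On $I_a$ we have $f\succeq W(a)^{-1}/4$. So $f$ is positive definite, and Lemma 9 gives $c^*f^{-1}c\lesssim c^*Wc$ everywhere.

The matrix Fejér–Riesz theorem [17] states that a matrix trigonometric polynomial that is positive definite on $\mathbb T$ equals $\Gamma^*\Gamma$ there, for a square matrix polynomial $\Gamma$ invertible on the closed disc. Apply it to $f$ and set
$$P=\Gamma(0)^{-1}\Gamma,\qquad Q=P\tilde G.$$
Then $P(0)=I$. We prove both bounds of Theorem 2 for these complex filters. Taking real parts of the coefficients preserves the bounds, because $x$ and $y$ are real.

For a unit vector $c$, the function $\ln\|c^*\Gamma(z)^{-1}\|^2$ is subharmonic and equals $\ln(c^*f^{-1}c)$ on $\mathbb T$. Lemma 10 and a supremum over $c$ give
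$$\|\Gamma(0)^{-1}\|^2\lesssim K_\varepsilon(A).\tag{5}$$

Let $Z=F[I,\tilde G]$, with blocks $Z_a=\psi_aM_a[I,\tilde G]$. The filter $\Xi=F\Gamma^{-1}$ is analytic on the closed disc and satisfies $\Xi^*\Xi=I$ on $\mathbb T$. It therefore acts as a causal isometry on $\ell_2$, and $Z=\Xi\,\Gamma[I,\tilde G]$.

A causal isometry cannot increase the energy in the first $N$ coefficients of a sequence. As it preserves total energy, it cannot decrease the energy in the remaining coefficients. This is Robinson's minimum-delay principle [18]. Summing these tail energies over $N\ge0$ gives $\|\Gamma[I,\tilde G]\|_{\mathcal D}\le\|Z\|_{\mathcal D}$.

Finally, let $u_t=(y_t,-x_t)$ for $1\le t\le T$, and $u_t=0$ otherwise. With (5), we obtain
$$\|P\|_{\mathcal D}^2+\|Q\|_{\mathcal D}^2\lesssim K_\varepsilon(A)\|Z\|_{\mathcal D}^2,\qquad\|Py-Qx\|_{[T]}^2\lesssim K_\varepsilon(A)\|Zu\|_2^2.\tag{6}$$
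It remains to estimate the explicit filter $Z$.

### A.4 Bounding the Dirichlet norm

On $\mathbb T$ we have $\|\tilde G\|\le T+1$ and $\|\tilde G'\|\le T^2$. Lemmas 8 and 9 give
$$\|Z_a\|\lesssim\sqrt{n\delta_a},\quad\|Z_a'\|\lesssim\ell\sqrt{n/\delta_a}\quad\text{on }J_a;\qquad\|Z_a\|,\|Z_a'\|\lesssim T^{-8}\quad\text{off }J_a.\tag{7}$$
Since $Z_a$ has $m$ rows and $\mu(J_a)\lesssim\delta_a$,
$$\|Z_a\|_{\mathcal D}^2=\int\operatorname{tr}\,Z_a^*(Z_a+\zeta Z_a')\,d\mu\lesssim mn\ell\,\delta_a.$$
Summing over $a$ gives $\|Z\|_{\mathcal D}^2\lesssim mn\ell$. By (6), this proves the first bound of Theorem 2.

### A.5 Bounding the prediction error

The norm $\|Zu\|_2$ includes times after $T$, when $u$ no longer follows the system. The next lemma controls them.

**Lemma 11.** *Let $Y$ be a filter analytic on the closed disc. If $u$ is supported on $[1,T]$ and $\|u_t\|\le\sqrt2$, then*
$$\sum_{t>T}\|(Yu)_t\|^2\lesssim\|Y\|_\infty\|Y'\|_\infty.$$

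*Proof.* For $N=1,2,4,\dots$, let $u^{(N)}$ be the restriction of $u$ to the times $t$ with $N\le T+1-t<2N$. Then $\|u^{(N)}\|_2\le\sqrt{2N}$. After time $T$, the sequence $Yu^{(N)}$ is unchanged if we subtract from $Y$ a polynomial of degree less than $N$.

Jackson's kernel of degree less than $N$ is nonnegative, has unit mass, and has first absolute moment $O(1/N)$. Convolving $Y$ with it gives such a polynomial within $O(\|Y'\|_\infty/N)$ of $Y$ on $\mathbb T$. By the triangle inequality, the norm of $Yu$ after time $T$ is at most a constant times
$$\sum_N\sqrt N\min\left\{\|Y\|_\infty,\ \|Y'\|_\infty/N\right\}\lesssim\sqrt{\|Y\|_\infty\|Y'\|_\infty}.\qquad∎$$

We also use the following consequence of bounded overlap and $|\mathcal N|\lesssim T$. Let $\beta\ge T^{-1/2}$. If filters indexed by a subset of $\mathcal N$ have norm $O(\beta)$ on their own arcs $J_a$ and $O(T^{-6})$ elsewhere on $\mathbb T$, then their vertical stack has sup norm $O(\beta)$.

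We split $\|Zu\|_2^2=\sum_a\sum_t\|(Z_au)_t\|^2$ into three parts.

**Times $t>T$.** Divide $\mathcal N$ into $O(\ell)$ groups according to the dyadic interval $(\lambda/2,\lambda]$ containing $\delta_a$. By (7), the stack $Y$ of the $Z_a$ in one group has $\|Y\|_\infty\lesssim\sqrt{n\lambda}$ and $\|Y'\|_\infty\lesssim\ell\sqrt{n/\lambda}$. Lemma 11 bounds its contribution by $O(n\ell)$. The total is $O(n\ell^2)$.

**Times $t\le T$, with $\delta_a<4\varepsilon$.** By (7), the stack of these $Z_a$ has sup norm $O(\sqrt{n\varepsilon})$. Since $\|u\|_2^2\le2T$, the contribution is $O(n\varepsilon T)$.

**Times $t\le T$, with $\delta_a\ge4\varepsilon$.** Here we use the dynamics. To avoid poles on $\mathbb T$, put $\rho=1-T^{-4}$, $\hat R(z)=R(\rho z)$ and $\hat G(z)=G(\rho z)$. The norms of the first $T$ coefficients of $R-\hat R$ sum to at most $T^{-2}$. Hence
$$\xi'=\xi+C(R-\hat R)(Bx+\eta)\quad\text{satisfies}\quad\|\xi'\|_{[T]}^2\lesssim L+1.$$
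At times $1,\dots,T$ we have $y=\hat Gx+C\hat R\eta+\xi'$, and so
$$Z_au=\psi_aM_a(\hat G-\tilde G)x+\psi_aM_aC\hat R\eta+\psi_aM_a\xi'.$$

For $\zeta\in J_a$, both $r\zeta$ and $\rho\zeta$ lie in $\Omega_a$, because $0\le\rho-r\le\varepsilon\le\delta_a/4$. By Lemma 9, the first filter on the right has norm $O(\varepsilon\sqrt{n/\delta_a})=O(\sqrt{n\varepsilon})$ on $J_a$, and the other two have norm $O(1)$. Off $J_a$, all three have norm $O(T^{-6})$, since $\|\hat R\|\le T^4$. After stacking, the contribution is $O(n\varepsilon T+L+1)$.

Adding the three parts gives $\|Zu\|_2^2\lesssim L+n\varepsilon T+n\ell^2$. With (6), this completes the proof of Theorem 2. ∎

## B Proof of the online loss bound

We prove Lemma 3. Let $\varphi_t$ stack the vectors $y_{t-j}/\sqrt{j+1}$ for $1\le j<T$ and $x_{t-j}/\sqrt{j+1}$ for $0\le j<T$. Then $\alpha\|\varphi_t\|^2\le1$.

Let $X_t$ be the matrix with blocks $\sqrt{j+1}\,U_j$ and $\sqrt{j+1}\,V_j$ at the start of round $t$. The algorithm predicts $X_t\varphi_t$ and sets $X_{t+1}=X_t+\alpha e_t\varphi_t^\top$.

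Define $X_\star$ in the same way from the coefficients $-P_j$ and $Q_j$. Its error is $e_t^\star=(Py-Qx)_t$, and $\|X_\star\|_F^2\le\|P\|_{\mathcal D}^2+\|Q\|_{\mathcal D}^2$. Since $(X_\star-X_t)\varphi_t=e_t-e_t^\star$,
$$\begin{aligned}\|X_\star-X_t\|_F^2-\|X_\star-X_{t+1}\|_F^2&=2\alpha\langle e_t,e_t-e_t^\star\rangle-\alpha^2\|e_t\|^2\|\varphi_t\|^2\\&\ge\alpha\left(\|e_t\|^2-2\langle e_t,e_t^\star\rangle\right)\\&\ge\alpha\left(\tfrac12\|e_t\|^2-2\|e_t^\star\|^2\right).\end{aligned}$$
Sum over $t$ and use $X_1=0$. ∎

## C Proof of the lower bound

We prove Theorem 4, using the notation of Appendix A.1 with $\varepsilon=\max\{L,\ell^2\}/T\in[1/T,1]$.

### C.1 Choosing the output direction

Ball's complex plank theorem [19] concerns finitely many unit vectors $v_a$ in a complex Hilbert space and numbers $t_a\ge0$ with $\sum_at_a^2=1$. It states that some unit vector $c$ satisfies $|c^*v_a|\ge t_a$ for every $a$.

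**Lemma 12.** *There is a real row vector $C$ with $\|C\|\le1$ such that $w=1+\|C\tilde R\|^2$ satisfies $\exp\int\ln w\,d\mu\gtrsim K_\varepsilon(A)$.*

*Proof.* For $a\in\mathcal N$, choose a unit vector $v_a$ with $\|(I-raA)v_a\|=\delta_a$. Since $\sum_a\delta_a\lesssim1$, Ball's theorem gives a unit vector $c$ with $|c^*v_a|^2\gtrsim\delta_a$ for all $a$.

Let $C_\theta=\operatorname{Re}(e^{i\theta}c^*)$, with $\theta$ uniform on $[0,2\pi]$. Then $\|C_\theta\|\le1$, and Jensen's formula gives
$$\mathbb E_\theta\ln|C_\theta v_a|=\ln\frac{\max\{|c^*v_a|,|c^\top v_a|\}}2\ge\frac12\ln\delta_a-O(1).$$
For $\zeta\in I_a$,
$$|C_\theta v_a|=|C_\theta\tilde R(\zeta)(I-r\zeta A)v_a|\le2\delta_a\|C_\theta\tilde R(\zeta)\|.$$
Hence $\mathbb E_\theta\ln(1+\|C_\theta\tilde R(\zeta)\|^2)\ge\ln(1/\delta(\zeta))-O(1)$ for every $\zeta$. Integrate over $\zeta$, use (2), and fix a value of $\theta$ that is at least as good as the average. ∎

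### C.2 A large set of admissible outputs

Consider the damped system
$$h_t=rAh_{t-1}+\eta_t',\qquad y_t=Ch_t+\xi_t,\qquad h_0=0.$$
Let $\mathsf M$ be the linear map from $(\eta'_{1:T},\xi_{1:T})$ to $y_{1:T}$, and put $\Sigma=\mathsf M\mathsf M^\top$. Then $\Sigma\succeq I$, and $\Sigma_{tt}\le1+\sum_jr^{2j}\le2/\varepsilon$.

Every trajectory of the damped system is a trajectory of $(A,0,C,0)$, with $\eta_t=\eta_t'-\varepsilon Ah_{t-1}$. Since $\|h\|_{[T]}\le\|\eta'\|_{[T]}/\varepsilon$, we have $\|\eta\|_{[T]}\le2\|\eta'\|_{[T]}$. The least noise energy that produces $y$ in the damped system is $y^\top\Sigma^{-1}y$. So every point of
$$\mathcal Y=\left\{y\in\mathbb R^T:\ y^\top\Sigma^{-1}y\le L/4,\ \ \max_t|y_t|\le1\right\}$$
is the output of an $L$-admissible trajectory with zero inputs.

**Lemma 13.** $(\det\Sigma)^{1/T}\gtrsim K_\varepsilon(A)$.

*Proof.* The matrix $\Sigma$ is the output covariance of the damped system under standard white noise. Let $\Sigma_\infty$ be the covariance of $y_{1:T}$ when the noise instead starts at time $-\infty$. It is the Toeplitz matrix with symbol $w$. Its determinant is a product of $T$ finite-past prediction variances. By the Szegő–Kolmogorov formula, each is at least $\exp\int\ln w\,d\mu$.

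The difference $\Delta=\Sigma_\infty-\Sigma$ is positive semidefinite, and $\Delta_{tt}\le\sum_{j\ge t}r^{2j}\le Te^{-2\varepsilon t}$. Using $\Sigma\succeq I$ and then Hadamard's inequality,
$$\ln\frac{\det\Sigma_\infty}{\det\Sigma}\le\ln\det(I+\Delta)\le\sum_{t\ge1}\ln\left(1+Te^{-2\varepsilon t}\right)\lesssim\frac{\ell^2}{\varepsilon}\le T.$$
Lemma 12 finishes the proof. ∎

### C.3 From volume to prediction error

Put $\gamma=L/(16T)\le\varepsilon/16$ and consider $y\sim N(0,\gamma\Sigma)$. Each coordinate has variance at most $1/8$, so $\Pr(|y_t|\le1)\ge7/8$. The quantity $y^\top\Sigma^{-1}y$ has mean $L/16$, so it is at most $L/4$ with probability at least $3/4$.

The Gaussian correlation inequality [20] states that the centered Gaussian measure of an intersection of closed, origin-symmetric convex sets is at least the product of their measures. Thus
$$\Pr(y\in\mathcal Y)\ge\tfrac34\left(\tfrac78\right)^T\ge2^{-T}.$$
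The adversary draws $y$ from this Gaussian conditioned on $\mathcal Y$. The resulting density is at most $2^T(2\pi\gamma)^{-T/2}(\det\Sigma)^{-1/2}$.

Fix the learner's random seed. The map $y\mapsto e=y-\hat y$ subtracts from each coordinate a measurable function of the earlier ones. It is a bijection, and it preserves Lebesgue measure by Fubini's theorem. So $e$ obeys the same density bound, which bounds its differential entropy from below.

If $\mathbb E\|e\|^2$ is finite, that entropy is at most the entropy of a spherical Gaussian with the same second moment. Therefore
$$\frac T2\ln\left(\frac{\pi\gamma}{2}(\det\Sigma)^{1/T}\right)\le\frac T2\left(1+\ln\frac{2\pi\,\mathbb E\|e\|^2}{T}\right).$$
By Lemma 13, $\mathbb E\|e\|^2\gtrsim\gamma T(\det\Sigma)^{1/T}\gtrsim LK_\varepsilon(A)$. Averaging over the seed proves Theorem 4. ∎

## D Proofs of the main theorem and its consequences

**Proof of Theorem 1.** Part (a) follows by inserting Theorem 2 into Lemma 3. For (b), take $m=n=1$ and $\varepsilon=\max\{L,\ell^2\}/T$. Part (a) bounds the algorithm's loss by $O(\max\{L,\ell^2\}K_\varepsilon(A))$, and Theorem 4 gives $\mathcal V(A,T,L)\gtrsim LK_\varepsilon(A)$. ∎

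**Proof of Corollary 5.** Define
$$K_\varepsilon(S)=\exp\int\ln\frac1{\max\{\operatorname{dist}(\zeta,S),\varepsilon\}}\,d\mu(\zeta).$$
For normal $A$, the resolvent norm is the reciprocal of the distance to the spectrum. If $\lambda=\varrho\omega$ with $\varrho\in[0,1]$ and $\omega\in S$, then
$$|\zeta-\omega|\le|\zeta-\lambda|+(1-\varrho)\le2|\zeta-\lambda|.$$
So $K_\varepsilon(A)\le2K_\varepsilon(S)$ for every normal $A$, real or complex, with eigenvalues in $[0,1]\cdot S$. Conversely, an orthogonal matrix whose spectrum is a finite conjugation-invariant $\varepsilon$-net in $S$ has $K_\varepsilon(A)\ge K_\varepsilon(S)/2$.

At a uniform point of a gap of measure $g$, the distance to $S$ is comparable to $gU$, with $U$ uniform on $[0,1]$. We have $U\max\{g,\varepsilon\}\le\max\{gU,\varepsilon\}\le\max\{g,\varepsilon\}$ and $\mathbb E\ln(1/U)=1$. Hence
$$\ln K_\varepsilon(S)=\mu(S)\ln\frac1\varepsilon+\sum_ig_i\ln\frac1{\max\{g_i,\varepsilon\}}+O(1).\tag{8}$$
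Since $\mu(S)+\sum_ig_i=1$, Theorem 1(b) gives the product formula.

The main term of (8) increases to $H(S)$ as $\varepsilon\downarrow0$. So Theorem 1(a), with $\varepsilon=1/T$, gives loss $O(e^{H(S)}(L+\ell^2))$. Conversely, suppose that $KL+o(T)$ is achievable. Fix $\varepsilon$, put $L=\varepsilon T$, and let $T\to\infty$. Theorem 4, applied to the orthogonal matrix above, gives $K\gtrsim K_\varepsilon(S)$. Now let $\varepsilon\downarrow0$. ∎

**Proof of Corollary 6.** Scale $\Psi$ so that $\|\Psi^{-1}\|=1$, and use $\kappa R_\Theta\Psi^{-1}h_t/Y$ as the state. The rescaled data follow the system
$$\left(\Lambda,\ \ \frac{\kappa R_\Theta R_x}{Y}\Psi^{-1}B,\ \ \frac{C\Psi}{\kappa R_\Theta},\ \ \frac{R_x}{Y}D\right).$$
All four matrices have norm at most $1$, and the noise energy is at most $\kappa^2R_\Theta^2L/Y^2$. The preceding proof gives $K_{1/T}(\Lambda)\lesssim e^{H(S)}$. Apply Theorem 1(a) with $\varepsilon=1/T$ and multiply by $Y^2$. ∎

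**Proof of Proposition 7.** Put $p(z)=1-\sum_j\beta_jz^j$. Fix $\zeta\in\mathbb T$ and a unit vector $v$ with $\|(I-\zeta A)v\|=s(\zeta)$. The complex trajectory $y_t=h_t=\zeta^{-t}v$, $t\ge1$, uses noise energy at most $1+Ts(\zeta)^2$. Its prediction error has norm $|p(\zeta)|$ for $t>\tau$.

The real and imaginary parts are real trajectories with outputs of norm at most $1$. Their losses add, and so do their noise energies. Therefore
$$(T-\tau)|p(\zeta)|^2\le K\left(1+Ts(\zeta)^2\right)+o(T).$$
Letting $T\to\infty$ gives $|p|^2\le Ks^2$ on $\mathbb T$. Since $p(0)=1$, Jensen's formula yields
$$0\le\int\ln|p|^2\,d\mu\le\ln K-2\ln K_0(A).$$
For orthogonal $A$ with spectrum $S$, letting $\varepsilon\downarrow0$ in (8) gives $K_0(A)\asymp e^{H(S)}$. ∎
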